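# Greedy Causal Discovery without Local Optima over Multiple Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

We study datasets whose causal networks are unknown subgraphs of one directed acyclic graph (DAG), and whose mechanisms are otherwise unrelated. We ask what the shared DAG does to Markov equivalence and to greedy search. A polynomial-time hull operator gives all identifiable edge directions and intervention targets, although no essential graph describes the equivalence classes. Greedy equivalence search over these classes is inconsistent, already for two environments. The hull repairs this: every incorrect variable order has a *hull move* that removes a spurious adjacency in some environment and adds none in any. For $m$ variables, in-degree $\Delta$ and conservative interventions, $2^\Delta m^3$ candidate moves suffice, and the factor $2^\Delta$ is optimal. To our knowledge, this guarantee is new even for a single dataset.

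## 1 Introduction

Suppose that data come from several environments, each of which has lost some edges of a common causal network. We do not know which edges, and the remaining mechanisms may differ freely. Mian, Kamp, and Vreeken (2023) study such *inhibiting* interventions. Their ORION algorithm greedily edits one local DAG per environment while keeping the union acyclic. It has no general optimality guarantee, and they suggest obtaining one through Greedy Equivalence Search (GES).

The acyclic union couples the environments. For example, let one hospital observe a path $a-b-c-e$ without colliders, and let another observe $e\to a\leftarrow f$. Neither can orient $a-b$. Together they can, because $a\to b$ would force the cycle $a\to b\to c\to e\to a$. The same coupling can obstruct a search, since a reversal that one dataset needs may be forbidden by another.

We determine both effects, using only the Markov and faithfulness assumptions. Our contributions are as follows.

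1. We characterize joint Markov equivalence, and find all identifiable edge directions and intervention targets in polynomial time.
2. We show that essential graphs, local orientation rules, tractable ancestor queries (unless P = NP) and the consistency of GES all fail to carry over from one environment.
3. As our main result, we give a greedy search without spurious local optima or plateaus. For conservative interventions, its neighborhood size is optimal up to a polynomial factor.

## 2 Related Work

For one dataset, Markov equivalence is described by v-structures (Verma and Pearl 1990), four orientation rules (Meek 1995) and covered edge reversals (Chickering 1995). GES is consistent (Chickering 2002). Its selective variant needs polynomially many score evaluations, with an exponent that grows with $\Delta$ (Chickering and Meek 2015). Searches over variable orders are consistent if they may explore ties to unbounded depth (Solus, Wang, and Uhler 2021; Lam, Andrews, and Ramsey 2022). Our search improves strictly at every step, and for one dataset its exponent does not depend on $\Delta$. Among constraint-based methods, Mokhtarian et al. (2021) already achieve $2^\Delta\mathrm{poly}(m)$ tests by eliminating removable variables.

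For interventional data, Hauser and Bühlmann (2012) extend GES to known targets. Wang et al. (2017) show that this extension is inconsistent and give an order-based alternative. Both works assume that untargeted mechanisms are invariant. Without invariance, Wang, Segarra, and Uhler (2020) analyze the global optimum of a joint likelihood for DAGs with a common order. Closest to our identification results, Chang and Taskin (2026) show that heterogeneity narrows down the common order, and characterize the best case, in which two orders remain. We describe the remaining orders in every case.

Our hull builds on the sink elimination of Dor and Tarsi (1992). The argument that it is well defined is standard for convex geometries (Edelman and Jamison 1985) and AND/OR precedence constraints (Möhring, Skutella, and Stork 2004).

## 3 Preliminaries

**Setup and Notation.** Let $V$ be a set of $m$ variables. An *unshielded triple* is a path $a-b-c$ with $a,c$ non-adjacent. It is a *v-structure* if it is oriented $a\to b\leftarrow c$. An edge $u\to v$ is *covered* if $\mathrm{pa}(v)=\mathrm{pa}(u)\cup\{u\}$. We write $\pi|_W$ for the restriction of an order $\pi$ to $W$, and $H[W]$ for an induced subgraph.

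Let $P$ be Markov and faithful to a DAG, and let $\rho$ order a subset of $V$. The DAG $I_\rho$ contains $u\to v$ if $u$ precedes $v$ and the two are dependent given the other predecessors of $v$.

**Standard Facts.** We use the graphoid properties of d-separation and the following results.

- **(F1)** Two DAGs are Markov equivalent iff they have the same skeleton and v-structures (Verma and Pearl 1990).
- **(F2)** Vertices $a,b\notin Z$ are d-connected given $Z$ iff some walk between them is *open*: all its colliders lie in $Z$, and all its non-colliders lie outside $Z$ (Shachter 1998).
- **(F3)** The parents of $v$ in $I_\rho$ form the unique smallest set of predecessors given which $v$ is independent of the other predecessors. Hence $P$ is Markov to a DAG ordered by $\pi$ iff that DAG contains $I_\pi$ (Pearl 1988).

## 4 Markov Equivalence over Multiple Environments

**Problem Statement 1** *Given $d$ environments whose local networks are subgraphs of one DAG, (a) determine what their conditional independences identify, and (b) find a correct model by strictly improving steps that keep the global network acyclic.*

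We address (a) here and (b) in Sec. 5. All proofs are in Appendix A.

### 4.1 Causal Model and Assumptions

A *system* $\mathbf H=(H^1,\dots,H^d)$ is a tuple of DAGs on $V$ with an acyclic union, which we call its *global network*. A variable is a *target* in environment $k$ if it has fewer parents in $H^k$ than in the global network. The system is *conservative* if no variable is a target in every environment. This holds whenever some environment is observational, and in particular when $d=1$.

The true system is $\mathbf G=(G^1,\dots,G^d)$, with global network $G^*$. We thus disregard edges that are inhibited everywhere. We assume only that each distribution $P^k$ is Markov and faithful to $G^k$.

Two systems are *equivalent* if their $k$-th DAGs are Markov equivalent for every $k$. With linear Gaussian mechanisms, equivalent systems generate the same tuples of distributions, so our assumptions identify nothing finer. An order is *compatible* with $\mathbf H$ if orienting all local skeletons along it gives an equivalent system. Every equivalent system arises in this way.

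### 4.2 The Hull

**Definition 1** *A vertex $v\in W$ is **removable** from $W$ in $\mathbf H$ if the following holds for every $k$ and every unshielded triple of $H^k[W]$ that contains $v$: the triple is a v-structure iff $v$ is its middle vertex.*

Removability is *hereditary*: $v$ stays removable from every subset of $W$ that contains it.

Fix $r\le\infty$. An *$r$-peeling* starts from $V$ and deletes vertices one at a time. Each deleted vertex must be removable from the current set and have at most $r$ global neighbors in it. Sets obtained in this way are *$r$-reachable*. To obtain $\mathrm{hull}_r(Q)$, we peel vertices outside $Q$ for as long as possible. We write $\mathrm{hull}(v)$ for $\mathrm{hull}_\infty(\{v\})$.

**Lemma 2**

*(a) An order is compatible iff every vertex is removable from the prefix that ends with it.*

*(b) Whatever choices are made, $\mathrm{hull}_r(Q)$ is the smallest $r$-reachable set containing $Q$.*

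*(c) If $\pi$ is compatible and a peeling reaches $W$, then $\pi|_W$ followed by the deleted vertices in reverse order is compatible.*

### 4.3 Identifiability Guarantees

Let $D^k(v)$ be the set of global neighbors of $v$ that are not its neighbors in environment $k$.

**Theorem 3** *Consider the class of systems equivalent to $\mathbf H$.*

*(a) A global edge $u-v$ is oriented $u\to v$ in every member iff $u\in\mathrm{hull}(v)$.*

*(b) The variable $v$ is a target in environment $k$ in every member iff $D^k(v)$ meets $\mathrm{hull}(v)$. It is a target in some member iff $v\notin \mathrm{hull}(u)$ for some $u\in D^k(v)$.*

*(c) Any two members are linked within the class by single edge reversals, each of which is covered in every local DAG that contains the edge.*

The usual graphical tools cannot replace the hull. A *rule of width $w$* orients an edge when its direction is forced by the class of an induced subsystem on at most $w$ vertices, together with the directions already derived there. Meek's rules have width at most four.

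**Proposition 4** *(a) For no $w$ are the rules of width $w$ complete, even when $d=2$. (b) With $d$ unrestricted, equivalence classes give rise to $2^{\Theta(m^3)}$ different sets of global networks. Hence graphs on $V$ with a fixed number of edge types cannot represent these sets.*

For indirect causes, conservativeness separates a tractable problem from a hard one.

**Theorem 5** *Given a system and vertices $s,t$, it is NP-complete to decide whether some equivalent system has a directed path from $s$ to $t$ in its global network, even when $d=2$. If the input and the admitted systems are required to be conservative, the problem is solvable in polynomial time.*

## 5 Greedy Search

### 5.1 Equivalence Search Fails

For linear Gaussian data with $n$ samples per environment, consider the description length

$$L(\mathbf H)=\sum_{k=1}^d\sum_{v\in V}\Big(\frac n2\log\hat\sigma^2_{v,k}+\frac{|\mathrm{pa}_{H^k}(v)|}{2}\log n\Big),$$

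where $\hat\sigma^2_{v,k}$ is the residual variance of $v$ given its parents in $H^k$.

*Joint GES* starts from the empty system. A forward step considers every member of the current class and every addition of one edge to one local DAG that keeps the union acyclic. It takes the best improvement. A backward step does the same with deletions. Forward and backward phases alternate until neither improves $L$.

We call an adjacency of $H^k$ *spurious* if $G^k$ does not have it.

**Theorem 6** *There is a system with two environments and five variables, and a non-empty open set of linear Gaussian parameters for it, with the following property. For all faithful parameters in this set, with probability tending to one, joint GES stops with two spurious adjacencies and with an edge of a true v-structure reversed.*

### 5.2 Hull Moves

We search over orders instead. Let $\mathbf I_\pi=(I^1_\pi,\dots,I^d_\pi)$, and let $e(\pi)$ be its total number of edges. Each $I^k_\pi$ contains all adjacencies of $G^k$. We call $\pi$ *correct* if $\mathbf I_\pi$ has no spurious adjacency. In that case $\mathbf I_\pi$ is equivalent to $\mathbf G$: a set separating the ends of an unshielded triple in $I^k_\pi$ also does so in $G^k$, and determines the type of the triple in both.

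Let $\Delta$ be an upper bound on the in-degree of $G^*$. The **hull move** $(s,Q)$ computes $W=\mathrm{hull}_\Delta(Q\cup\{s\})$ in the current system $\mathbf I_\pi$ and returns the order

$$\big(\ \pi|_{W\setminus\{s\}},\ \ s,\ \ \text{the deleted vertices in reverse order}\ \big).$$

We use one of two lists of moves.

- The **full list** contains all $(s,Q)$ with $1\le|Q|\le\Delta+1$. It has at most $m^{\Delta+2}$ moves.
- For the **short list**, fix for each $s$ one peeling that reaches $\mathrm{hull}_\Delta(\{s\})$. For each deleted vertex $a$, let $N_a$ be its at most $\Delta$ neighbors at the time of deletion. The list contains all $(s,K\cup\{x\})$ with $x\in V$, where $K=\emptyset$ or $\{a\}\subseteq K\subseteq\{a\}\cup N_a$ for a deleted vertex $a$. It has at most $2^\Delta m^3$ moves.

```
Algorithm 1: Hull Search
Input: any order π, in-degree bound Δ
repeat
    π' ← a result of a listed hull move with the smallest e
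    if e(π') < e(π) then π ← π' else return I_π
```

### 5.3 Guarantees

We start with two lemmas about true sinks. The first is a variant of the familiar fact that non-ancestors can be dropped from a separating set (Tian, Paz, and Pearl 1998).

**Lemma 7** *Let $\rho$ order $U$. Suppose that $U$ contains $s$ and all its parents in $G^*$, but none of its proper descendants. Let $\rho'$ be $\rho$ with $s$ moved to the end. Then, for every $k$, we have $I^k_{\rho'}-s\subseteq I^k_\rho-s$, and the parents of $s$ in $I^k_{\rho'}$ are its parents in $G^k$.*

**Lemma 8** *Under the same assumptions, if $s$ has no spurious adjacency in $\mathbf I_\rho$, then $s$ is removable from $U$ in $\mathbf I_\rho$.*

We can now state our main result.

**Theorem 9** *For every incorrect order $\pi$, some move in the full list gives an order $\pi''$ such that*

$$\mathrm{skeleton}(I^k_{\pi''})\subseteq\mathrm{skeleton}(I^k_\pi)\quad\text{for all }k,$$

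*with strict inclusion for at least one $k$. If $\mathbf G$ is conservative, the short list contains such a move.*

**Proof sketch.** Imagine deleting true sinks one after another. By Lemma 7 this never creates an adjacency, so there is a first sink $s$ at which a spurious adjacency disappears. We do not know which sinks came before $s$. By Lemma 8, however, all of them can be peeled in the *current* system. The hull of $s$, its parents and one further vertex therefore excludes them automatically. Under conservativeness, these parents either lie in $\mathrm{hull}_\Delta(\{s\})$ already or all lie in one small set $\{a\}\cup N_a$.

The exponential factor cannot be reduced.

**Proposition 10** *Suppose a rule lists candidate orders using only $\pi$, $\mathbf I_\pi$ and $\Delta$, and always includes an order with smaller $e$ when $\pi$ is incorrect. Then for every $m>\Delta\ge1$ it lists at least $2^{\Delta-1}-1$ orders on some input with $d=1$.*

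**Corollary 11** *From any initial order, Hull Search with the full list returns a system equivalent to $\mathbf G$ after at most $d\binom m2$ moves. If $\mathbf G$ is conservative, so does Hull Search with the short list. With consistent conditional independence tests, this holds with probability tending to one. For linear Gaussian data, it remains true if we rank moves by $L$ and accept gains above $\frac14\log n$.*

**Complexity Analysis.** A candidate costs one hull computation and $d\binom m2$ independence tests. The whole search takes time $2^\Delta\,\mathrm{poly}(m,d)$ with the short list, and $m^{\Delta}\,\mathrm{poly}(m,d)$ with the full list.

## 6 Worked Example

The system behind Theorem 6 is

$$G^1:\ 1\to3\leftarrow2\to4,\qquad G^2:\ 2\to3,\ \ 3\to4,\ \ 3\to5,\ \ 4\to5 .$$

Joint GES stops at the class of $\mathbf I_\pi$ for $\pi=(1,4,5,3,2)$. The first local DAG then has the spurious adjacencies $3-4$ and $1-2$. To make progress it needs to reverse $3\to2$. The second environment allows this only after $4\to3$ is reversed, which the first forbids.

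Hull moves with $\Delta=2$ resolve the deadlock. The move $(4,\{2,3\})$ gives $(1,3,2,4,5)$ and removes $3-4$ from the first environment. The move $(3,\{1,2\})$ then gives $(1,2,3,4,5)$ and removes $1-2$.

## 7 Discussion and Conclusion

An acyclic union lets environments orient each other's edges, and also lets them block each other's search. The hull gives the identified orientations and a move that escapes every such deadlock.

Our guarantees are asymptotic, and we report no experiments. In the limit, one could also learn each environment separately and merge the results by Theorem 3. At finite sample sizes, separate estimates need not admit a common order, whereas Hull Search always maintains one. We do not prove that it needs fewer samples.

Our results concern conditional independence. They apply to faithful non-linear models given consistent tests, but do not describe the landscape of ORION's spline score. It remains open whether $2^{O(\Delta)}\mathrm{poly}(m)$ moves suffice without conservativeness.

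## A Proofs

### Proof of Lemma 2

(a) An order turns an unshielded triple into a v-structure iff the middle vertex comes last among the three. By (F1), compatibility therefore means that the condition of Definition 1 holds for the last vertex of every unshielded triple.

(b) Let $W$ be the result of a maximal peeling that spares $Q$, and let $U\supseteq Q$ be $r$-reachable. Suppose $W\not\subseteq U$, and let $v$ be the first vertex of $W$ deleted on the way to $U$. Just before this deletion, the current set contains $W$. So $v$ is removable from $W$ and has at most $r$ neighbors there. As $v\notin Q$, this contradicts maximality.

(c) Apply (a), using heredity for the vertices of $W$ and the peeling for the others. □

### Proof of Theorem 3

In a compatible order, the prefix ending with $v$ is $\infty$-reachable, so it contains $\mathrm{hull}(v)$. Conversely, Lemma 2(c) gives a compatible order in which all vertices outside $\mathrm{hull}(v)$ follow $v$. This proves (a). It also proves (b), because $v$ is a target in environment $k$ iff some vertex of $D^k(v)$ precedes it.

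For (c), let $\pi,\pi'$ be compatible and let $v$ be last in $\pi'$. Then $v$ is removable from every set that contains it. Slide $v$ to the end of $\pi$ by adjacent swaps. Each vertex it passes loses a predecessor, so every intermediate order is compatible. Repeat on the remaining prefix until we reach $\pi'$. A swap reverses at most one edge, and a single reversal preserves Markov equivalence only if the edge is covered (Chickering 1995). □

### Proof of Proposition 4

(a) Assume $w\ge3$. Let $G^1$ be $y_w\to\dots\to y_1\to z$ and let $G^2$ be $y_w\to z\leftarrow f$. Orienting $z\to y_1$ forces a cycle, so $y_1\to z$ holds throughout the class.

Any $w$ vertices miss a vertex of the only cycle of the global skeleton, and hence induce a forest. There we may reverse all edges of $G^1$ while keeping those of $G^2$. So no rule ever orients an edge of $G^1$.

(b) The set of global networks is determined by the global skeleton and by which vertices of each triple may come last. This gives the upper bound.

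For the lower bound, split $V$ into halves $V_1,V_2$. Let one environment be a complete DAG with $V_1$ before $V_2$, so that global networks correspond to compatible orders. For each $b\in V_1$ choose any graph $\Gamma_b$ on $V_2$. For each edge $aa'$ of $\Gamma_b$, add an environment consisting of $a\leftarrow b\to a'$.

An order of the form $(V_1\setminus\{b\},\,a,\,a',\,b,\,\text{rest})$ is compatible iff $aa'\notin\Gamma_b$. Hence all $2^{|V_1|\binom{|V_2|}{2}}$ choices give different sets. In contrast, there are only $2^{O(m^2)}$ graphs with a fixed number of edge types. □

### Proof of Theorem 5

**Hardness.** A compatible order is a certificate, so the problem is in NP. We reduce from 3-SAT, following the idea of paths with forbidden pairs (Gabow, Maheshwari, and Osterweil 1976).

Create vertices $s,s',t$, and two vertices $x^{\rm in},x^{\rm out}$ for each literal occurrence $x$. For each pair $p=\{x,y\}$ of complementary occurrences, create $b_p,x_p,y_p$. The edges of $G^1$ are:

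- from $s$ and $s'$ to all in-vertices of the first clause;
- from all out-vertices of each clause to all in-vertices of the next clause, or to $t$ for the last clause;
- $t\to b_p\leftarrow s'$, $x_p\to x^{\rm in}$ and $y_p\to y^{\rm in}$ for each pair $p$.

Every edge of $G^1$ lies in a v-structure and is therefore fixed. The edges of $G^2$ are all $x^{\rm out}\to x^{\rm in}$ and all $x_p\leftarrow b_p\to y_p$. A reorientation of $G^2$ is Markov equivalent to it iff no $b_p$ is a collider.

Given a set of selected occurrences, at most one per clause, order the vertices as follows:

1. $s$ and $s'$;
2. $x^{\rm out}$ for unselected $x$, and $x_p$ for selected $x$;
3. $x^{\rm in},x^{\rm out}$ for selected $x$, clause by clause;
4. $t$, followed by all $b_p$;
5. $x_p$ for unselected $x$, followed by $x^{\rm in}$ for unselected $x$.

The empty selection shows that $(G^1,G^2)$ has an acyclic union. If the formula is satisfiable, select one true literal per clause. Each pair $p$ then has an unselected member, so the order is compatible. It yields a directed path from $s$ to $t$.

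Conversely, such a path uses $x^{\rm in}\to x^{\rm out}$ for one occurrence in each clause. Suppose it uses both members of $p=\{x,y\}$. Since $b_p$ is no collider, we may assume $b_p\to x_p$. Then $t\to b_p\to x_p\to x^{\rm in}$ closes a cycle. So the chosen literals are consistent, and the formula is satisfiable.

**The conservative case.** Strengthen removability by requiring that some single environment contains all global edges between $v$ and $W$. This condition is hereditary. Lemma 2 therefore holds, with the same proof, for compatible orders that give conservative systems. For each neighbor $u$ of $s$, we can thus construct a conservative member with $s\to u$ if one exists. We accept if one of these members has a path from $s$ to $t$.

To see that this is complete, note that each v-structure of a conservative global network appears in a local DAG. So all conservative members have Markov equivalent global networks. A shortest directed path from $s$ to $t$ in one of them is chordless. It is therefore directed in every conservative member that agrees on its first edge. □

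### Proof of Theorem 6

We use the system of Sec. 6. All noise terms and unspecified variables are independent standard normal.

- In environment 1, let $X_3=(X_1+X_2)/2+N$ and $X_4=X_2+\delta N'$.
- In environment 2, let $X_4,X_5$ be jointly normal with unit variances and correlation $\eta$. Let $X_3=X_4+X_5+N$ and $X_2=X_3/3+N'$.

The second distribution is Markov to a DAG with the skeleton of $G^2$ and no v-structures, and hence to $G^2$. We fix a small $\delta>0$, and then a sufficiently small $\eta>0$.

Let $r$ be the partial correlation of $u$ and $v$ given the other current parents of $v$. The edge $u\to v$ improves the fit by $-\frac n2\log(1-r^2)+o_p(n)$, and by $O_p(1)$ if $r=0$. With probability tending to one, a forward step therefore maximizes $r^2$ and is accepted iff $r\ne0$. A deletion is accepted iff $r=0$.

The table lists the first six steps, with the limits of $r^2$ as $\delta,\eta\to0$.

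| Step | Environment | Addition | $r^2$ | Bound for all other additions |
|---|---|---|---|---|
| 1 | 1 | $2-4$ | $1$ | $1/3$ |
| 2 | 2 | $3-4$ or $3-5$ | $1/3$ | $1/4$ |
| 3 | 2 | completes $4\to3\leftarrow5$ | $1/2$ | $1/3$ |
| 4 | 2 | $3\to2$ | $1/4$ | $1/6$ |
| 5 | 1 | $1-3$ or $4\to3$ | $1/6$ | $0$ |
| 6 | 1 | completes $1\to3\leftarrow4$ | $1/5$ | $1/6$ |

The entries follow from these limits; all other available additions have limit zero. In environment 2, up to exchanging 4 and 5,

$$r^2_{34}=\tfrac13,\quad r^2_{23}=\tfrac14,\quad r^2_{24}=\tfrac1{12},\quad r^2_{35|4}=\tfrac12,\quad r^2_{45|3}=\tfrac14,\quad r^2_{23|4}=\tfrac2{11},\quad r^2_{23|45}=\tfrac1{10}.$$

In environment 1,

$$r^2_{24}=1,\quad r^2_{13}=r^2_{23}=r^2_{34}=\tfrac16,\quad r^2_{34|1}=r^2_{13|4}=\tfrac15,\quad r^2_{12|3}=r^2_{14|3}=\tfrac1{25}.$$

After step 4, every member has $4\to3\to2$. In environment 1 this forces $4\to2$ and forbids $2\to3$ and $3\to4$.

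After step 6, the only additions with $r\neq0$ are $3\to2$ in environment 1 and $4-5$ in environment 2. Once the former is made, $1\to2$ in environment 1 has $r\ne0$ as well. The edge $4-5$ has $r=\eta$, so it comes last.

Now $H^2$ is Markov equivalent to $G^2$, and $H^1$ consists of $1\to3\leftarrow4$, $1\to2\leftarrow4$ and $3\to2$. Both distributions are Markov to their DAGs, so no further addition is accepted.

Every equivalent system keeps the two v-structures of $H^1$. It thus has $4\to3$, and the unshielded non-collider $4-3-2$ of $H^2$ forces $3\to2$. So $H^1$ is the same in all members. It equals $I^1_\pi$ for $\pi=(1,4,5,3,2)$, and $H^2$ has only true adjacencies. Under faithfulness no deletion is accepted, and the search stops.

Each exact zero used above is a d-separation in the true graph. All other comparisons are strict, except for the two ties, where either choice works. Hence the argument holds on an open set of parameters. □

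### Proof of Lemma 7

Fix $k$. Take a walk in $G^k$ between $a,b\in U\setminus\{s\}$ that is open given $Z\subseteq U\setminus\{s\}$. Suppose it visits $s$. Then $s$ is a non-collider there, so one of its two edges on the walk points away from it. Following the walk in that direction up to the first collider or endpoint gives a proper descendant of $s$ in $U$, which is impossible.

So the walk avoids $s$, and it is also open given $Z\cup\{s\}$. This proves the inclusion. The second claim follows from the local Markov property and faithfulness. □

### Proof of Lemma 8

Fix $k$, and let $A=\mathrm{pa}_{G^k}(s)$. By assumption, $A$ is the set of neighbors of $s$ in $I^k_\rho$.

**Triples with middle vertex $s$.** Let $a,b\in A$ be non-adjacent in $I^k_\rho$. They are then separated by the remaining predecessors of the later one. Since $G^k$ contains $a\to s\leftarrow b$, that set excludes $s$. So $s$ follows both, and the triple is a v-structure.

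**Triples with endpoint $s$.** Suppose that $I^k_\rho$ has a v-structure $s\to w\leftarrow x$. Then $w\in A$ and $x\notin A\cup\{s\}$. Let $R$ be the set of predecessors of $w$, which contains $s$ and $x$.

There is a walk in $G^k$ from $x$ to $w$ that is open given $R\setminus\{x\}$. By trimming it, we may assume that $x$ and $w$ occur only at its ends. An interior vertex is then a collider iff it lies in $R$.

Let $y$ be the last vertex on the walk that lies in $R\setminus(A\cup\{s\})$. It exists because $x$ lies in this set. Let $Z$ be the set of predecessors of the later of $y$ and $s$ in $\rho$, excluding $y$ and $s$. Then $Z\subseteq R$.

Follow the walk from the last occurrence of $y$ to the next vertex $c$ in $(R\setminus Z)\cup\{w\}$. This segment is open given $Z$, and $c\in A\cup\{s\}$ by the choice of $y$. If $c\ne s$, append the edge $c\to s$. The walk stays open, because $c\notin Z$ becomes a non-collider.

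Thus $y$ and $s$ are d-connected given $Z$, and so they are adjacent in $I^k_\rho$. This contradicts $y\notin A$. □

### Proof of Theorem 9

Write $\mathbf H=\mathbf I_\pi$. Removability and hulls refer to $\mathbf H$.

**Choosing $s$.** Let $s_1,\dots,s_m$ be a topological order of $G^*$. Put $U_i=\{s_1,\dots,s_i\}$ and $\rho_i=\pi|_{U_i}$. Call $i$ *quiet* if $s_i$ has no spurious adjacency in $\mathbf I_{\rho_i}$ and $\mathbf I_{\rho_{i-1}}=\mathbf I_{\rho_i}-s_i$.

If every index were quiet, $\pi$ would be correct. Let $i$ be the largest index that is not quiet, and put $s=s_i$, $U=U_i$ and $A=\mathrm{pa}_{G^*}(s)$.

By downward induction, $\mathbf I_{\rho_j}=\mathbf H[U_j]$ for all $j\ge i$. For $j>i$, Lemma 8 shows that $s_j$ is removable from $U_j$. Its neighbors there are its at most $\Delta$ true parents. Hence $U$ is $\Delta$-reachable.

If $s$ has a spurious neighbor in some $H^k[U]$, let $x$ be such a neighbor. Otherwise let $x=s$. We show that a move with vertex $s$ succeeds whenever its hull $W$ satisfies

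$$A\cup\{s,x\}\subseteq W\subseteq U.\tag{1}$$

By Lemma 2(b), the move $(s,A\cup\{x\})$ of the full list satisfies (1).

**No adjacency is added.** Let $\pi'$ be $\pi|_W$ followed by the deleted vertices in reverse order. By Lemma 2(c), $\pi'$ is compatible with $\mathbf H$. So each $P^k$ is Markov to $H^k$ reoriented along $\pi'$. By (F3), every adjacency of $I^k_{\pi'}$ is one of $H^k$.

The result $\pi''$ of the move arises from $\pi'$ by moving $s$ to the end of $W$. Vertices outside $W$ keep their predecessors, and hence their parents. By (1), Lemma 7 applies to $W$. It shows that no adjacency appears within $W\setminus\{s\}$. It also shows that $s$ has only true adjacencies within $W$, and these were present before.

**An adjacency is removed.** If $x\ne s$, Lemma 7 shows that the spurious adjacency $s-x$ disappears.

Suppose instead that $x=s$. Since $i$ is not quiet, Lemma 7 gives an environment $k$ and an edge $a\to b$ of $I^k_{\rho_i}-s$ that is missing from $I^k_{\rho_{i-1}}$. Let $B$ and $B'$ be the parents of $b$ in $I^k_{\rho_i}$ and $I^k_{\rho_{i-1}}$, so that $B'\subseteq B\setminus\{a,s\}$. Let $R$ be the predecessors of $b$ in $\rho_i$. By (F3),

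$$b\perp\!\!\!\perp R\setminus B\mid B\qquad\text{and}\qquad b\perp\!\!\!\perp R\setminus(B'\cup\{s\})\mid B'.\tag{2}$$

If $s\notin B$, decomposition and contraction would give $b\perp\!\!\!\perp R\setminus B'\mid B'$, contrary to the minimality of $B$. Hence $s\to b$ is an edge of $H^k[U]$.

By Lemma 8, $s$ is removable from $U$. So $s\to b$ lies in no v-structure of $H^k[U]$, and every other member of $B$ is adjacent to $s$. As $s$ has no spurious neighbor in $U$, we obtain

$$B\cup\{b\}\subseteq A\cup\{s\}\subseteq W.$$

The predecessors of $b$ in $\pi''$ therefore contain $B'\cup\{a\}$ and are contained in $R\setminus\{s\}$. By the second statement in (2), decomposition and weak union, $b$ is independent of $a$ given its other predecessors. So $a-b$ disappears from environment $k$.

**The short list.** Let $\mathbf G$ be conservative. If $A\subseteq\mathrm{hull}_\Delta(\{s\})$, then the move $(s,\{x\})$ satisfies (1) by Lemma 2(b).

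Otherwise, let $a$ be the first vertex of $A$ deleted in the fixed peeling for $s$. At that moment, $s$ and all of $A$ are still present. Choose an environment $k$ in which $s$ has all its true parents, and let $b\in A\setminus\{a\}$.

Suppose that $a$ and $b$ are non-adjacent in $H^k$. The set separating them excludes their common child $s$, so $s$ follows both in $\pi$. Then $a\to s\leftarrow b$ is a v-structure of $H^k$, and $a$ is not removable, a contradiction.

Hence $\{a\}\subseteq A\subseteq\{a\}\cup N_a$, and $(s,A\cup\{x\})$ is in the short list. □

### Proof of Proposition 10

We hide a single missing edge in a clique, as do Zhang, Shiragur, and Uhler (2024). Take a set $C$ of $\Delta+1$ vertices and fix $a,b\in C$. All other vertices are isolated.

For $S\subseteq C\setminus\{a,b\}$, let $G_S$ be a complete DAG on $C$ whose order begins with $S,a,b$, with the edge $a\to b$ deleted. Its in-degree is at most $\Delta$. The only conditional independence between two vertices of $C$ is between $a$ and $b$, given a set that meets $C$ exactly in $S$.

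Each order tests one such set. It is therefore correct for exactly one $G_S$, and gives the complete DAG on $C$ for all others. Fix $\pi$. The $2^{\Delta-1}-1$ graphs for which it is incorrect all give the same $I_\pi$, and hence the same list. No single order improves on $\pi$ for two of them. □

### Proof of Corollary 11

Every accepted move lowers the integer $e(\pi)\in[0,d\binom m2]$. By Theorem 9, the search stops only at a correct order. There are finitely many independence statements, so consistent tests decide all of them correctly with probability tending to one.

In the linear Gaussian case, every $\mathbf I_\pi$ defines a regular model that contains the true distributions. The maximized log-likelihoods thus differ by $O_p(1)$, and

$$L(\mathbf I_\pi)-L(\mathbf I_{\pi'})=\tfrac12\big(e(\pi)-e(\pi')\big)\log n+O_p(1).$$

With probability tending to one, a move therefore gains more than $\frac14\log n$ iff it lowers $e$. □
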